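# ASYNCHRONOUS STOCHASTIC APPROXIMATION AT THE CENTRALIZED RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $d$ agents controls one coordinate of a vector and observes, with noise and delay, the matching coordinate of an unknown vector field. The agents share no clock and exchange no messages. Each is active for a positive fraction of the time, and delays stay below a fixed fraction of the elapsed time. We construct a single local rule, with no tuning parameters, under which bounded iterates track the synchronous ODE and approach a linearly stable limit at the almost sure rate $(\log\log n/n)^{1/2}$. This order cannot be improved even for one agent. A randomized variant attains the same rate with no stability assumption on the ODE and no boundedness assumption on the iterates. In both rules an agent learns its stepsizes from its own observations. We also show that prescribed stepsizes cannot guarantee any polynomial rate, and that no local rule can guarantee convergence if the agents are merely active infinitely often.

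**Key words.** asynchronous algorithms, stochastic approximation, local clocks, learned stepsizes, convergence rate, extrapolation

**AMS subject classifications.** 62L20, 93E35, 65B05

## 1. Introduction.

When the components of a stochastic approximation scheme are run by separate agents, the only clock available to an agent may be the count of its own updates. Borkar [5] showed that suitable stepsizes, indexed by these counts, make the scheme follow the synchronous ODE provided the agents are active comparably often. The corrected theorem [6] also requires certain ratios of accumulated stepsizes to converge. Yu, Wan, and Sutton [25] have added stability and shadowing theorems to this theory, on which the analysis of average-reward Q-learning rests. Among the questions left open in [5] are how fast such algorithms converge, and whether the agents could learn their stepsizes, for instance by watching their neighbors.

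The known results leave a wide gap. The stepsize $1/(n\log n)$ tolerates irregular schedules, but its error is of order $1/\log n$ even for $f(x)=-x$ without noise. Polynomial rates have been obtained with a shared counter [9], for max-norm contractions under regular exploration [15], and for special games in which every agent acts in every window of fixed length [22]. Agents who exchange messages or counters can also synchronize themselves [2, 18].

Comparable frequency alone gives much less to work with. If two agents take turns on the blocks $[2^m,2^{m+1})$, information passes between them only about $\log_2 n$ times before time $n$. We show that the centralized rate can nevertheless be attained. Write $\varphi(n)=(\log\log n/n)^{1/2}$.

1. There is one deterministic rule, the same for every agent, field and schedule, under which bounded iterates track the synchronous ODE. If they approach a linearly stable zero $x^*$, then $\|X(n)-x^*\|=O(\varphi(n))$ (Theorem 3.1). Update frequencies need not converge, and delays may be proportional to $n$. An agent sees only its own observations and does not know how many other agents there are.

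2. With private randomization and a known bound on the zeros, the ODE need not be stable. The iterates converge to a zero at the same rate whenever the zeros are nondegenerate and no group of agents can be permanently satisfied at values that exclude a solution (Theorem 3.2). This covers generic fixed point problems for bounded smooth Lipschitz maps.

3. The order $\varphi(n)$ is optimal, and it is lost if an update frequency tends to zero (Theorem 4.1).

4. Learning is necessary. No prescribed stepsizes, with or without momentum or averaging, guarantee a rate $n^{-c}$ for any fixed $c>0$, even for noiseless linear contractions (Theorem 4.2). Without a quantitative condition on the schedule, no local rule guarantees convergence at all (Theorem 4.3).

The main step is Lemma 2.2. From its own record, an agent can work out which stepsizes would have annihilated its observations had everybody used them. Different agents generally arrive at different stepsizes. Even so, if each applies its own, the joint move is a Newton step, up to a controlled error. A bounded number of exchanges then reduces a small error by any desired factor.

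Several ingredients have precedents. Lemma 2.2 is an extrapolation method in the tradition of Shanks [16] and Anderson [1], with an $\ell_1$ constraint as in [3]. That one node can recover its limit under an exact linear iteration from its own history is known from finite-time consensus [17, 26]. We need a version that withstands noise and nonlinearity with no rank condition. Our superposition of saturated corrections resembles the nested saturations of Teel [19]. The random search adapts the principle that only dissatisfied agents experiment [11, 12, 24]. The impossibility results of [13, 20] concern restricted classes of uncoupled dynamics, which do not contain our rules.

The rest of this section fixes the model. Section 2 gives the assumptions and three lemmas. Section 3 defines and analyzes the rules, section 4 proves the converses, and section 5 lists what remains open.

Let $I=\{1,\dots,d\}$ and let $\|\cdot\|$ be the maximum norm. Let $f:R^d\to R^d$ be Lipschitz with constant $L$, and let $J=\{x: f(x)=0\}$. The associated ODE is

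$$\dot x(t)=f(x(t)).\tag{1.1}$$

At time $n\ge0$ a set $Y_n\subset I$ of agents is active. Agent $i\in Y_n$ observes

$$O_i(n)=f_i\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n))\big)+M_i(n),\tag{1.2}$$

where $\tau_{ij}(n)\in\{0,\dots,n\}$ are delays, $\tau_{ii}(n)=0$, and $M_i(n)$ is noise. The *count* of agent $i$ is

$$\nu(n,i)=\#\{m<n:\ i\in Y_m\},$$

and we give the observation $O_i(n)$ the number $\nu(n,i)$. The initial value $X(0)$ is fixed. A *local rule* specifies $X_i(n)$ as a measurable function of the agent's first $\nu(n,i)$ observations and, possibly, of its private random numbers. The algorithm of [5] is the local rule

$$X_i(n+1)=X_i(n)+a(\nu(n,i),i)\,O_i(n),\qquad i\in Y_n.\tag{1.3}$$

## 2. Preliminaries.

For $t\ge16$ put $\varphi(t)=(\log\log t/t)^{1/2}$. Logarithmic differentiation gives

$$s^{-1/2}\le \varphi(st)/\varphi(t)\le s^{-1/4},\qquad s\ge1,\ t\ge16.\tag{2.1}$$

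Our first two assumptions concern individual sample paths. Their constants may depend on the path and are unknown to the agents.

**(A1)** There is $\eta\in(0,1)$ such that, for all $i,j$ and all large $n$,
$$\nu(n,i)\ge\eta n,\qquad n-\tau_{ij}(n)\ge\eta n.$$

**(A2)** For each $i$, $\ \sum_{m<n,\ i\in Y_m}M_i(m)=O(n\varphi(n))$.

The first half of (A1) is the consequence of the sampling hypothesis of [5] derived in its Lemma 2.2. The second half follows from the Borel–Cantelli lemma if the delays have uniformly bounded moments of some order greater than one. (Moments of lower order, which [5] permits, are not covered.)

Suppose that $M_i(n)$ has conditional mean zero given the past, $Y_n$, and the delays. The martingale law of the iterated logarithm (see, e.g., [23]) then gives (A2) almost surely (a.s.) on the event that its conditional moments of some order greater than two are bounded. In the model of [5], with such a moment on the noise, (A2) therefore holds a.s. on the event that the iterates are bounded.

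For integers $N\ge16$ and $q\ge2$, call the interval of counts $[N,q^3N)$ a *round* with *start* $N$ and *ratio* $q$. Its *batch* consists of the observations numbered in $[qN,q^2N)$. Call the round *long* if $q\ge\eta^{-2}$.

**Lemma 2.1.** *Assume* (A1) *and* (A2).

(a) *There is $K<\infty$ such that an agent's average noise over the batch of any round with start $N$ is at most $K\varphi(N)$ in absolute value.*

(b) *For a long round with sufficiently large start, all counts lie in the round throughout the time interval $[N/\eta,q^3N)$. This interval contains the time $qN$. It also contains every time $n-\tau_{ij}(n)$ for which $O_i(n)$ is in the batch.*

*Proof.* By (A1) and (A2), the sum of an agent's first $N$ noise terms is bounded by $K'N\varphi(N)$ for $N\ge16$. The batch has at least $q^2N/2$ elements, so (a) holds with $K=4K'$.

The first claim in (b) follows from $\eta t\le\nu(t,j)\le t$. A batch observation is made at a time $n\in[qN,q^2N/\eta)$, so its delayed times lie in $[\eta qN,q^2N/\eta)$. Since $q\ge\eta^{-2}$, this interval is contained in $[N/\eta,q^3N)$, and it contains $qN$. □

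Thus long rounds imitate synchronous steps, but each one multiplies the elapsed time by $q^3$. The next construction allows us to manage with few of them.

Let $p\ge2$. For a scalar sequence $y=(y^0,\dots,y^{2p-1})$ and $\gamma=(\gamma_0,\dots,\gamma_{p-1})$, put

$$R(\gamma,y)=\max_{0\le l<p}\Big|\,y^l+\sum_{j<p}\gamma_j\,(y^{l+j+1}-y^{l+j})\Big|.$$

Let $\gamma(y)$ minimize $R(\cdot,y)$ over $\|\gamma\|_1\le p$, taking the minimizer of least Euclidean norm. These are the learned stepsizes, and they may be negative. Define

$$\Psi_p(y)=\sum_{j<p}\gamma_j(y)\,y^j.\tag{2.2}$$

Let $A$ be a nonsingular $d\times d$ matrix and let $B=\mathrm{Id}+A$. By the Cayley–Hamilton theorem there is $\gamma^*\in R^d$ with

$$-A^{-1}=\sum_{j<d}\gamma^*_jB^j.\tag{2.3}$$

Put $p_0(A)=\max(2,d,\|\gamma^*\|_1)$.

**Lemma 2.2.** *Let $p\ge p_0(A)$ and $e\in R^d$. Suppose the vectors $y^j\in R^d$ satisfy $\|y^j-B^jAe\|\le\zeta$ for $0\le j<2p$. Then, for every $i$,*

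$$|e_i+\Psi_p(y_i^0,\dots,y_i^{2p-1})|\le6p^2\zeta.$$

*Proof.* Put $\hat y^j=B^jAe$ and $w(\gamma)=e+\sum_{j<p}\gamma_j\hat y^j$. Since $A\hat y^j=\hat y^{j+1}-\hat y^j$,

$$B^lA\,w(\gamma)=\hat y^l+\sum_{j<p}\gamma_j(\hat y^{l+j+1}-\hat y^{l+j}).$$

Hence $R(\gamma,\hat y_i)=\max_{l<p}|(B^lAw(\gamma))_i|$. For $\|\gamma\|_1\le p$, this differs from $R(\gamma,y_i)$ by at most $(1+2p)\zeta$.

The vector $\gamma^*$, padded with zeros, is admissible, and $w(\gamma^*)=0$ by (2.3). The minimizer $\gamma=\gamma(y_i)$ therefore satisfies $R(\gamma,\hat y_i)\le2(1+2p)\zeta$. Using (2.3) a second time,

$$|w_i(\gamma)|=\Big|\sum_{l<d}\gamma_l^*\,(B^lAw(\gamma))_i\Big|\le2p(1+2p)\zeta.$$

Finally, $e_i+\Psi_p(y_i)$ differs from $w_i(\gamma)$ by at most $p\zeta$, and $4p^2+3p\le6p^2$. □

The other coordinates of $w(\gamma(y_i))$ need not be small, but agent $i$ does not control them.

Call $x^*\in J$ *regular* if $f$ is differentiable at $x^*$ with nonsingular Jacobian. Call it *linearly stable* if, in addition, all eigenvalues of the Jacobian have negative real parts. For $S\subset I$, write $x_S$ and $f_S$ for the corresponding subvectors. The last assumption is used only for Theorem 3.2.

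**(A3)** $J$ is nonempty, consists of regular zeros, and lies in $(-b,b)^d$ for a known $b$. If $\emptyset\ne S\subset I$ and $u\in R^S$ satisfy $f_S(u,v)=0$ for all $v\in R^{S^c}$, then $u=x^*_S$ for some $x^*\in J$.

Under (A3), $J$ is compact and discrete, hence finite. The second sentence of (A3) is automatic in each of the following cases.

(i) Every trajectory of (1.1) has a limit point in $J$. Indeed, the set $\{x_S=u\}$ is closed and invariant.

(ii) $f(x)=G(x)-x$ with $G$ bounded. Apply Brouwer's theorem to $G_{S^c}(u,\cdot)$. If $G$ is $C^1$, Sard's theorem also shows that the fixed points of almost every translate of $G$ are regular.

(iii) $f$ is affine with nonsingular matrix $A$. Here $A_{SS^c}=0$, so $A_{S^cS^c}$ is nonsingular.

The condition cannot be dropped. The two fields $(|x_1|-1,\ \tanh x_2+1\mp x_1)$ have the unique regular zeros $(\pm1,0)$, and agent 1 cannot tell them apart.

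**Lemma 2.3.** *Under* (A3) *there are a finite set $Z\subset R^d$ and $C<\infty$ such that, for every nonempty $S\subset I$ and $u\in[-b,b]^S$,*

$$\min_{x^*\in J}\|u-x_S^*\|\le C\max_{v\in Z}\|f_S(u,v_{S^c})\|.$$

*Proof.* By compactness, it suffices to obtain the inequality near each $\bar u\in[-b,b]^S$ with a single $v$. If $f_S(\bar u,v_{S^c})\ne0$ for some $v$, that $v$ will do. Otherwise (A3) gives $\bar u=x_S^*$ with $x^*\in J$. The Jacobian $A$ at $x^*$ has $A_{SS^c}=0$, so $A_{SS}$ is nonsingular. Since

$$f_S(u,x^*_{S^c})=A_{SS}(u-\bar u)+o(\|u-\bar u\|),$$

we may take $v=x^*$. □

## 3. Convergence.

Lemmas 2.1 and 2.2 call for an integer $p\ge\max(\eta^{-2},p_0(A))$. The agents do not know such an integer and cannot negotiate one. Each therefore runs a sequence of *layers* on its one stream of observations, and uses the value

$$X_i(n)=X_i(0)+\sum_{\ell\ge2}X_i^\ell(n).$$

Every layer is initially zero, and only finitely many have started at any time. The moves of old layers will be too small to disturb a new one. New layers will ignore errors of the size left by a successful old one.

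Let $p_\ell$ be 2 plus the exponent of 2 in $\ell$. Then $p_\ell\le\ell+1$, and each integer $p\ge2$ occurs along an arithmetic progression. Put $Q_\ell=p_\ell^{6p_\ell}$ and $\rho_\ell=1/\log\ell$. Starting from $H_1=1$ and $s_1=16$, define

$$\begin{aligned}
g_\ell&=\ell H_{\ell-1},& t_\ell&=\min\{t\in\mathbb N:\ t\ge\ell s_{\ell-1},\ g_\ell\varphi(t)\le\ell^{-3}\},\\
s_\ell&=t_\ell\,\ell^{3\ell^2},& h_\ell&=\rho_\ell/\varphi(s_\ell),\qquad H_\ell=H_{\ell-1}+3h_\ell Q_\ell^{1/2}.
\end{aligned}\tag{3.1}$$

These are absolute constants.

Layer $\ell$ divides the counts from $t_\ell$ onward into consecutive rounds, and changes its value only when a round ends. Its *reading* in a round with start $N$ is the average of the batch, replaced by zero if that average is at most $g_\ell\varphi(N)$ in absolute value.

The first $\ell^2$ rounds have ratio $\ell$ and fill $[t_\ell,s_\ell)$. They form the *opening* of the layer, for which there are two alternatives.

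*Rule I.* After each opening round, add $1/\ell$ times the reading to the layer.

*Rule II.* The agent begins the opening asleep. After each opening round it draws a standard normal number $V$. It wakes, for the rest of this opening, if the reading is nonzero or $|X_i|>b$. If it is now awake, it sets the layer so that $X_i=V$. Any simultaneous moves of lower layers are made first.

All later rounds have ratio $p=p_\ell$ and are grouped into *cycles* of $2p$ rounds. Cycle $k\ge0$ starts at count $N_k=s_\ell Q_\ell^k$ and has *radius* $r_k=h_\ell\varphi(N_k)$. Let $z$ be the value of the layer at the start of the cycle, and let $y^0,\dots,y^{2p-1}$ be its readings. Under both rules, its value after round $j$ is

$$z+[\,y^0+\dots+y^j\,]_{r_k}\quad(j<2p-1),\qquad z+[\,\Psi_p(y)\,]_{r_k}\quad(j=2p-1),\tag{3.2}$$

where $[\cdot]_r$ denotes truncation to $[-r,r]$. This completes the definition.

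**Lemma 3.1.** *Between counts $\nu$ and $\nu'$ with $s_\ell\le\nu\le\nu'$, an agent's layer $\ell$ changes by at most $3\rho_\ell$, and the sum of its layers $2,\dots,\ell$ changes by at most $H_\ell\varphi(\nu)$.*

*Proof.* Let $\nu$ lie in cycle $k$. By (2.1), $\sum_{k'\ge k}r_{k'}\le2r_k$, so layer $\ell$ changes by at most $3r_k$. Now $r_k\le\rho_\ell$ and $r_k\le h_\ell Q_\ell^{1/2}\varphi(\nu)$. Summing the latter bound over the layers gives the second claim. □

Fix a path satisfying (A1) and (A2). From here on, "large $\ell$" may depend on this path. The *state* of a long round with start $N$ and ratio $q$ is the vector $X(qN)$.

**Lemma 3.2.** *Let $\ell$ be large, and consider a long round of layer $\ell$ with start $N$, state $x$, and vector of readings $y$. As long as no higher layer has moved,*

$$\|y-f(x)\|\le2g_\ell\varphi(N).\tag{3.3}$$

*If the next round is also long, with state $x'$, and $\Delta$ is the vector of moves of layer $\ell$ between the two rounds, then under the same proviso*

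$$\|x'-x-\Delta\|\le g_\ell\varphi(N).\tag{3.4}$$

*Proof.* By Lemma 2.1(b), each agent's layer $\ell$ has the same value at time $qN$ as at all times read by the batch observations. By Lemma 3.1, the sums of its lower layers at these times differ by at most $H_{\ell-1}\varphi(N)$. The batch average of agent $i$ is thus within $(LH_{\ell-1}+K)\varphi(N)$ of $f_i(x)$. This is at most $g_\ell\varphi(N)$ once $\ell\ge L+K$. Replacing a small average by zero adds at most $g_\ell\varphi(N)$, which proves (3.3).

The vector $x'-x-\Delta$ is the change in the lower layers, so Lemma 3.1 gives (3.4). □

No layer above $\ell$ can have moved by time $t_{\ell+1}\ge p_\ell s_\ell$. Lemma 3.2 therefore always applies to the opening of a large layer. If $p_\ell\ge\eta^{-2}$, it also applies to the passage from the opening to the state $X(p_\ell s_\ell)$.

**Lemma 3.3.** *Let $x^*$ be a regular zero with Jacobian $A$, and let $p\ge p_0(A)$. For Rule II, suppose also that $\|x^*\|<b$. There is $c=c(f,x^*,p)>0$ with the following property. If $p\ge\eta^{-2}$, if $\ell$ is large with $p_\ell=p$, and if*

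$$\|X(ps_\ell)-x^*\|\le c\rho_\ell,\tag{3.5}$$

*then no layer above $\ell$ ever moves, and $\|X(n)-x^*\|=O(\varphi(n))$.*

*Proof.* Delete the layers above $\ell$, keeping the same active sets, delays, noise values and random numbers. The resulting run agrees with the actual one up to time $ps_\ell$. We analyze this run first, and then show that the two agree forever.

Consider cycle $k$. Put $r=r_k$, $\delta=g_\ell\varphi(N_k)$, and $Q=Q_\ell$. By (3.1), for $\ell\ge3$ and uniformly in $k$,

$$r\le1,\qquad \delta/r=g_\ell\varphi(s_\ell)/\rho_\ell\le\ell^{-3}\log\ell.\tag{3.6}$$

Let $x^0,\dots,x^{2p-1}$ be the states of the cycle, $x^{2p}$ the first state of the next cycle, and $e=x^0-x^*$. We prove by induction on $k$ that $\|e\|\le cr$. For $k=0$ this is (3.5). The constants $C_1,C_2$ below depend only on $f$ and $p$.

Assume $\|e\|\le cr$, and take $\ell$ so large that $\delta\le cr$. Lemma 3.2 and (3.2) give, for $j<2p$,

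$$\|y^j\|\le L\|x^j-x^*\|+2\delta,\qquad \|x^j-x^0\|\le\sum_{m<j}(\|y^m\|+\delta).$$

By induction on $j$, both $\|x^j-x^*\|$ and $\|y^j\|$ are at most $C_1cr$ for $j<2p$. If $2pC_1c\le1$, none of the truncations in (3.2) is active.

Let $\omega(u)$ be the supremum of $\|f(x)-A(x-x^*)\|/\|x-x^*\|$ over $0<\|x-x^*\|\le u$. Then $\omega(u)\to0$ as $u\to0$, and

$$\begin{aligned}
\|x^{j+1}-x^j-y^j\|&\le\delta,&&j<2p-1,\\
\|y^j-A(x^j-x^*)\|&\le2\delta+\omega(C_1c)\,C_1cr,&&j<2p.
\end{aligned}$$

A second induction on $j$ yields

$$\|y^j-B^jAe\|\le\zeta:=C_2\big(\delta+\omega(C_1c)\,cr\big),\qquad j<2p.$$

By (3.2), (3.4) and Lemma 2.2,

$$\|x^{2p}-x^*\|\le6p^2\zeta+2p\delta.$$

Fix $c$ so small that $2pC_1c\le1$ and $6p^2C_2\,\omega(C_1c)\le Q^{-1/2}/2$. By (3.6), for large $\ell$ the last bound is at most $crQ^{-1/2}$, which is at most $cr_{k+1}$ by (2.1). This completes the induction.

It follows that $X(pN_k)\to x^*$. Letting the later count in Lemma 3.1 tend to infinity along these times, we obtain

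$$|X_i(t)-x_i^*|\le H_\ell\,\varphi(\nu(t,i))\qquad\text{whenever }\nu(t,i)\ge s_\ell.\tag{3.7}$$

Now consider any round, long or not, of a layer $m>\ell$. Its start satisfies $N\ge\ell s_\ell\ge s_\ell/\eta^2$. Its batch observations are made at times at least $N$, so they read values from times at least $\eta N$, when all counts are at least $\eta^2N$. By (3.7) and (2.1), the batch average along the run under study is bounded in absolute value by

$$LH_\ell\varphi(\eta^2N)+K\varphi(N)\le(L/\eta+K)H_\ell\varphi(N)\le g_m\varphi(N),$$

provided $\ell\ge L/\eta+K$. All readings of the deleted layers would thus be zero. For Rule II, (3.7) and (3.1) also give $|X_i-x_i^*|\le\ell^{-3}$ from count $t_{\ell+1}$ onward, so $|X_i|\le b$ and nobody would wake.

By induction on time, the deleted layers never move in the actual run, and the two runs coincide. The rate follows from (3.7), (A1) and (2.1). □

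We use two results of Benaïm [4, Proposition 4.1, Theorem 5.7, Corollary 5.4]. Let $z_{k+1}=z_k+a_kf(z_k)+u_k$ be a bounded sequence, with $0<a_k\to0$ and $\sum a_k=\infty$. Suppose that, for every $T$, the partial sums of the $u_k$ over windows with $\sum a_k\le T$ tend to zero as the start of the window tends to infinity. Then the limit set of $\{z_k\}$ is internally chain transitive for (1.1). Moreover, an internally chain transitive set that contains an asymptotically stable equilibrium consists of that point alone.

**Theorem 3.1.** *Let all agents use Rule I. On every path that satisfies* (A1), (A2) *and $\sup_n\|X(n)\|<\infty$, the following hold.*

(a) *The limit set of $\{X(n)\}$ is internally chain transitive for* (1.1). *In particular, $X(n)\to J$ if $J$ is compact and globally asymptotically stable.*

(b) *If the limit set contains a linearly stable zero $x^*$, then*

$$\|X(n)-x^*\|=O\Big(\sqrt{\tfrac{\log\log n}{n}}\Big).$$

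*Proof.* Let $x^0,\dots,x^{\ell^2-1}$ be the opening states of a large layer $\ell$. By Lemma 3.2 and (3.1),

$$x^{m+1}=x^m+\ell^{-1}f(x^m)+u^m,\qquad\|u^m\|\le2\ell^{-3}.\tag{3.8}$$

By Lemma 3.1, the same relation links the last state of this opening to the first state of the next, with an additional error of at most $3\rho_\ell$.

Concatenate the openings. Opening $\ell$ has ODE duration $\ell$, so a window of fixed duration eventually contains at most one junction. Its accumulated error therefore tends to zero. Between the times of consecutive states, $X(n)$ changes by $O(\ell^{-1}+\rho_\ell)$, so $\{X(n)\}$ has the same limit set as the sequence of states. This proves (a).

In case (b), it follows that $X(n)\to x^*$. Let $A$ be the Jacobian at $x^*$. The Liapunov equation provides a Euclidean norm $|\cdot|_*$ and $\alpha>0$ with $|\mathrm{Id}+A/\ell|_*\le1-2\alpha/\ell$ for large $\ell$.

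Fix $p\ge\max(p_0(A),\eta^{-2})$, and let $\ell\to\infty$ with $p_\ell=p$. Then (3.8) also holds for $m=\ell^2-1$, with $x^{\ell^2}=X(ps_\ell)$. Since the states tend to $x^*$, differentiability gives

$$|x^{m+1}-x^*|_*\le(1-\alpha/\ell)\,|x^m-x^*|_*+O(\ell^{-3}).$$

Hence $\|X(ps_\ell)-x^*\|=O(e^{-\alpha\ell}+\ell^{-2})=o(\rho_\ell)$, and Lemma 3.3 applies. □

For Rule II, the environment must not foresee the random numbers. Each draw is attached to a fixed count, and no count exceeds $n$ at time $n$. Let $\mathcal G_n$ be generated by the history up to time $n$ and all draws attached to counts at most $n$. We assume that the draws are mutually independent, and that those attached to counts greater than $n$ are jointly independent of $\mathcal G_n$. The schedule may otherwise react to the iterates in any way.

**Theorem 3.2.** *Let all agents use Rule II. Suppose that* (A3) *holds and that* (A1), (A2) *hold a.s. Then a.s. there is $x^*\in J$ such that*

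$$\|X(n)-x^*\|=O\Big(\sqrt{\tfrac{\log\log n}{n}}\Big).$$

*Proof.* Consider the opening of layer $\ell$, and write $\rho=\rho_\ell$, $\epsilon=\ell^{-3}$, $\bar m=\ell^2-1$. For $0\le m\le\bar m$, let $x^m$ be the state of round $m$, $V^m\in R^d$ the vector drawn after it, and $S_m$ the set of agents still asleep after it.

Take $Z$ from Lemma 2.3. There is $c_0>0$ such that, for $\ell\ge3$,

$$P(\|V^m-v\|\le\rho^2)\ge c_0\rho^{2d},\qquad v\in Z\cup J.\tag{3.9}$$

The probability that some $\ell$ consecutive draws all miss the $\rho^2$-neighborhood of some $v\in Z$ is at most $\ell^2|Z|\exp(-c_0\ell\rho^{2d})$. This is summable, so a.s. there is no such miss for large $\ell$.

We first show that the agents in $S'=S_{\bar m-1}$ are close to the corresponding coordinates of a zero. Suppose $S'\ne\emptyset$. The decreasing sets $S_0,\dots,S_{\bar m-1}$ take at most $d+1$ values. For large $\ell$ they therefore equal one set $S\supset S'$ at $\ell+1$ consecutive indices.

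By Lemma 3.1, a sleeping agent $i$ stays within $\epsilon$ of $x_i^0$. Since the agents in $S$ did not wake after round 0, $x^0_S$ is within $\epsilon$ of some $u\in[-b,b]^S$. Whenever $S_m=S_{m+1}=S$, we have

$$\|x_S^{m+1}-u\|\le2\epsilon,\qquad\|x_{S^c}^{m+1}-V^m_{S^c}\|\le\epsilon,\qquad\|f_S(x^{m+1})\|\le2\epsilon.$$

The last inequality is (3.3) for readings that vanish. These estimates hold for $\ell$ consecutive draws, so

$$\max_{v\in Z}\|f_S(u,v_{S^c})\|\le2(1+L)\epsilon+L\rho^2.$$

Lemma 2.3 now gives

$$\min_{x^*\in J}\|x^{\bar m}_{S'}-x^*_{S'}\|=O(\rho^2).\tag{3.10}$$

The state $x^{\bar m}$ is the value of $X$ at the deterministic time $n_\ell=s_\ell/\ell^2$. For large $\ell$, $S'$ is the set of agents that have not woken in layer $\ell$ by that time. Using these descriptions, define $\hat x_\ell\in J$ on every path as the first minimizer in (3.10) in a fixed ordering of $J$, or the first point of $J$ if all agents have woken. Then $\hat x_\ell$ is $\mathcal G_{n_\ell}$-measurable.

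The vector $V^{\bar m}$ is attached to the count $s_\ell$, and $n_\ell<s_\ell\le n_{\ell+1}$. By (3.9), the event $E_\ell=\{\|V^{\bar m}-\hat x_\ell\|\le\rho^2\}$ satisfies

$$E_\ell\in\mathcal G_{n_{\ell+1}},\qquad P(E_\ell\mid\mathcal G_{n_\ell})\ge c_0(\log\ell)^{-2d}.$$

These lower bounds have infinite sum along every arithmetic progression. By the conditional Borel–Cantelli lemma, a.s., for every $p$ there are infinitely many $\ell$ with $p_\ell=p$ for which $E_\ell$ occurs.

On such a path, choose $p\ge\eta^{-2}$ with $p\ge p_0(A)$ for the Jacobians at all the finitely many zeros. Let $p_\ell=p$ and let $E_\ell$ occur. Each agent either ends the opening at its coordinate of $V^{\bar m}$, or belongs to $S'$ and stays asleep. By (3.10) and Lemma 3.1,

$$\|X(ps_\ell)-\hat x_\ell\|=O(\rho_\ell^2)=o(\rho_\ell).$$

Lemma 3.3 applies for large $\ell$ and completes the proof. □

## 4. Converse results.

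In this section different agents may use different rules. Private random numbers are independent of each other and of the noise.

The first result is in the spirit of Farrell's bound for sequential tests [10]. Consider

$$f_1(x)=\theta-x_1,\qquad f_i(x)=x_{i-1}-x_i,\quad 2\le i\le d.\tag{4.1}$$

Let the noises be independent and standard normal, let $Y_n=I$, and let $n-\tau_{ij}(n)=\lceil\eta n\rceil$ for $i\ne j$.

**Theorem 4.1.** *For any local rules and Lebesgue-almost every $\theta$,*

$$\limsup_{n\to\infty}\frac{|X_d(n)-\theta|}{\varphi(n)}\ge\frac{\eta^{-(d-1)/2}}{\sqrt2}\qquad a.s.$$

*Proof.* Let $\theta$ be standard normal and independent of the noise and the random numbers. Put $W_m=\theta+M_1(m)$. Let $\mathcal H_N$ be generated by $W_0,\dots,W_{N-1}$, the noises of the other agents, and all private random numbers. Tracing the delays along (4.1) shows that $X_d(n)$ is $\mathcal H_N$-measurable for $N=\lfloor\eta^{d-1}n\rfloor+d$. Every large $N$ is of this form, and $\varphi(N)/\varphi(n)\to\eta^{-(d-1)/2}$. By Fubini's theorem, it suffices to show that, for any adapted sequence $T_N$ and any $a<1/\sqrt2$, the event

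$$E=\{\limsup_N|T_N-\theta|/\varphi(N)<a\}$$

is null.

Given $\mathcal H_N$, $\theta$ is normal with mean $\mu_N=(N+1)^{-1}\sum_{m<N}W_m$ and variance $1/(N+1)$. The law of the iterated logarithm gives $\limsup|\mu_N-\theta|/\varphi(N)=\sqrt2$ a.s.

Let $\sigma_k$ be the first $N\ge k$ with $|T_N-\mu_N|>(\sqrt2-a)\varphi(N)$. Almost surely on $E$, for all large $k$,

$$\sigma_k<\infty\quad\text{and}\quad|\theta-\mu_{\sigma_k}|\ge(\sqrt2-2a)\varphi(\sigma_k).$$

Since $\sigma_k$ is a stopping time, the conditional Chebyshev inequality bounds the probability of this event by $((\sqrt2-2a)^2\log\log k)^{-1}$. Fatou's lemma gives $P(E)=0$. □

*Remark.* For $d=1$ the theorem covers all centralized algorithms, so the order in Theorems 3.1 and 3.2 is optimal. Suppose instead that a deterministic schedule has $\nu(n,1)=o(n)$, or that $d\ge2$ and $n-\tau_{21}(n)=o(n)$. Then, for every $\epsilon>0$, $X_d(n)$ eventually depends on at most $\epsilon n$ observations of agent 1, and the same proof makes the limit superior infinite. Thus neither ratio in (A1) may tend to zero.

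Call a rule *prescribed* if $X_i(n)$ is a linear combination of the agent's past observations, with coefficients that depend only on $i$, the current count, and the observation number. This includes (1.3) with $X(0)=0$ and arbitrary stepsizes, as well as its momentum variants. Consider

$$f(x)=(1-x_1+\kappa x_2,\ \ 1-x_2+\kappa x_1),\qquad0<\kappa<1,$$

without noise or delays. Here $x+f(x)$ is a max-norm contraction. Let agent 1 be active on the blocks $[2^m,2^{m+1})$ with $m$ even, and agent 2 at all other times. Then (A1) holds with $\eta=1/4$.

**Theorem 4.2.** *For any prescribed rules and any $c>0$, the estimate*
$$X_1(n)-(1-\kappa)^{-1}=O(n^{-c})$$
*fails for a set of $\kappa$ of positive measure. The same is true of any prescribed linear average of the iterates.*

*Proof.* We count degrees, as in the classical bounds for linear iterations [14]. All observations are polynomials in $\kappa$. During a block one coordinate is constant, so the maximal degree increases by at most one. Thus $P_m(\kappa)=X_1(2^m)$, or the corresponding average, has degree at most $m$.

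Suppose the estimate holds for almost every $\kappa$. For each $\epsilon\in(0,1)$ there are then a constant $C$ and a set $E\subset[0,1]$ of measure at least $1-\epsilon$ on which $|P_{m+1}-P_m|\le C2^{-cm}$ for all $m$. The Remez inequality [7, section 5.1] gives, for every polynomial $P$ of degree at most $D$,

$$\max_{[0,1]}|P|\le\Big(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Big)^{D}\sup_E|P|.$$

For small $\epsilon$, the series $\sum(P_{m+1}-P_m)$ therefore converges uniformly on $[0,1]$. So $\lim P_m$ is bounded. But it equals $(1-\kappa)^{-1}$ almost everywhere, a contradiction. □

With synchronous updates, the stepsizes $n^{-2/3}$ solve all these problems faster than any power of $n$. The obstruction is therefore due to asynchrony.

For max-norm contractions, convergence requires only that each agent be active infinitely often [21]. Classical relaxation can diverge outside this class [8]. We show that learning cannot repair this. Call a local rule *consistent* if, for every $\beta\in R$, a lone agent that observes $\beta-X$ plus independent standard normal noise has $X(n)\to\beta$ a.s. Consider, with such noise and no delays, the globally stable field

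$$f(x)=\begin{pmatrix}-1&-2\\2&-1\end{pmatrix}\begin{pmatrix}x_1-\theta\\x_2-\theta\end{pmatrix}.$$

**Theorem 4.3.** *For any two consistent rules and all but countably many $\theta$, there is a deterministic schedule, activating each agent infinitely often, under which $\{X(n)\}$ is a.s. unbounded.*

*Proof.* An agent's history consists of its private random numbers and its observations so far. Let $\Pi_i$ be the law of agent $i$'s history when the observations are replaced by independent standard normal variables. After any deterministic finite schedule, the true joint law of the two histories is equivalent to $\Pi_1\times\Pi_2$, since each observation has a positive conditional density.

Exclude the countably many $\theta$ that are atoms, under $\Pi_i$, of the value of some agent $i$ at some count. Then $X_i(n)\ne\theta$ a.s. under every deterministic schedule.

Fix a finite schedule, and suppose that only agent 1 is active afterward. It then faces the lone problem with $\beta=\theta-2(X_2-\theta)$. For each fixed $\beta$, the law of a finite history in the lone problem is equivalent to $\Pi_1$. By consistency, the continuation with this $\beta$ converges a.s. to $\beta$ from $\Pi_1$-almost every history. Our $\beta$ is a function of agent 2's history alone. Fubini's theorem and equivalence to $\Pi_1\times\Pi_2$ therefore give

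$$|X_1(n)-\theta|\to2|X_2-\theta|\qquad\text{a.s.}$$

The same holds with the agents interchanged.

Now activate the agents alternately, in phases. Let $D_k>0$ be the distance from $\theta$ of the agent that rests in phase $k$. Inductively, we can choose a deterministic length for phase $k$ such that $P(D_{k+1}<\tfrac32D_k)\le2^{-k}$. By the Borel–Cantelli lemma, $D_k\to\infty$ a.s. □

## 5. Conclusions.

Under comparable update frequencies, the absence of a clock and of communication costs nothing in the order of almost sure convergence. The following limitations and questions remain.

1. The results are asymptotic. The numbers in (3.1) were chosen to simplify the proofs, and the constant in the rate is random and very large. Theorem 4.1 shows that a factor exponential in $d\log(1/\eta)$ is unavoidable, but we have not determined the best constant. The opening of Rule II is a blind search, and we make no claim about its efficiency.

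2. The thresholds in the readings build the factor $(\log\log n)^{1/2}$ into our bounds. We do not know whether one rule can make $\sqrt n\,(X(n)-x^*)$ tight for all linearly stable systems and all schedules satisfying (A1).

3. Theorem 3.1(a) allows nonisolated zeros and zeros at which $f$ is not differentiable, both of which occur for nonexpansive maps. It gives no rate for them.

4. Between (A1) and the schedules of Theorem 4.3 lie those with $\nu(n,i)\ge n^\alpha$ for some $\alpha<1$. They guarantee only about $\log\log n$ exchanges by time $n$. It would be of interest to find the best rate for them in terms of $\alpha$, $d$, and the smoothness of $f$.
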